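# On the Self-Robustness of Google's SynthID-Text: Sharp Query Thresholds for Watermark Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

SynthID-Text watermarks a large language model (LLM) with an $m$-layer tournament. Omidi, Dong and Wang recently attacked it by sampling the watermarked model many times and keeping an infrequent token, and they proposed *self-robustness* as a design principle. We determine the asymptotic power of all such resampling attacks.

Our main theorem gives a formula, for every next-token distribution, for the amount of watermark that survives the best attack with $N$ queries per token. For the default Bernoulli(0.5) $g$-values it has two sharp thresholds. Below $(4/3)^{m/2}$ queries, nothing can be removed, even with the secret key. Below $3^{m/4}$ queries, an attacker without the key can remove at most half. Above $3^{m/4}$, a simple keyless attack defeats every detector on suitable high-entropy models.

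Below the first threshold we also give a model-free detector that catches, simultaneously, every sufficiently entropic text an adaptive attacker can assemble. Under top-$K$ sampling, the cost of removal is doubly exponential in $m$, and we find its exact rate for large $K$.

## 1 Introduction

A generative watermark lets an LLM provider recognize its own text by correlating the sampled tokens with a secret key. **SynthID-Text** [1], deployed in Google's Gemini, creates this correlation through a knockout tournament among candidate tokens. The tournament keeps some randomness, so repeating a query can produce a different answer.

Omidi, Dong and Wang [2] observed that this randomness can be exploited. Their *layer inflation attack* requests the same token many times and runs a second tournament that favors infrequent answers. It needs neither the key nor another language model. In their experiments it lowers the true positive rate (TPR) of the mean score to about 15%, at a false positive rate (FPR) of 1%. They recommend the Bayesian score, and argue that a watermark should survive further applications of its own procedure.

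*The underlying security question remains open: how many samples from the watermarked model does it take to remove its watermark?* The analysis in [2] concerns layers that use the detector's own $g$-values. It gives no guarantee, for either score, when an attacker chooses among the samples. We answer the question to exponential order in the depth, over all selection rules and all detectors.

**Theoretical Findings.** The constants below are for Bernoulli(0.5).

1. **The surviving watermark has an explicit formula** (Theorem 1). It involves only the collision probability and the distribution of token surprisal. The largest fraction that a keyless attacker can remove jumps from $0$ to $1/2$ at $N=(4/3)^{m/2}$, and from $1/2$ to $1$ at $N=3^{m/4}$.
2. **Below the first threshold, every bounded score can be made robust** (Theorem 2). The attacker may know the key, backtrack, search over continuations, and write a small fraction of the tokens itself.
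3. **Under top-$K$ sampling, removal is doubly exponentially expensive** (Theorem 3). For large $K$ and $m/\ln K$, the threshold is $\ln\ln N\sim m\ln\ln K/(2\log_2K)$.

**Implications.**

1. **Depth protects against resampling.** Late layers may contribute little evidence, yet they make tokens without that evidence hard to obtain.
2. **Switching to the Bayesian score does not move the thresholds.** Below the first, the mean score with one extra count is already robust. Above the second, every score can fail.
3. **Bernoulli(0.5) does not maximize self-robustness.** The best possible second threshold is $e^{m/2}$, approached by finely discretized uniform $g$-values.

## 2 Background

### 2.1 SynthID-Text and Tournament Sampling

Fix a position with next-token distribution $p$ on a finite vocabulary $\mathcal V$. The $g$-value distribution $\mu$ has finite support $\mathcal G\subset\mathbb R$, with $|\mathcal G|\ge2$. The *key* at this position is an array $G=(g_\ell(x))_{\ell\le m,\,x\in\mathcal V}$ of independent samples from $\mu$ (Appendix A). Write $g(x)=(g_1(x),\dots,g_m(x))$.

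The non-distortionary tournament starts with $2^m$ samples from $p$. In layer $\ell$, the token with the larger $g_\ell$ wins each pair, and ties are broken fairly. Given $G$, a winner of layer $\ell$ has distribution $p_\ell$, where $p_0=p$ and

$$
p_\ell(x)=p_{\ell-1}(x)\,\varphi_\ell(g_\ell(x)),\qquad
\varphi_\ell(u)=\sum_y p_{\ell-1}(y)\big[1+\operatorname{sgn}(u-g_\ell(y))\big].\tag{1}
$$

The watermarked distribution is $q=p_m$. Each $p_\ell(x)$ is a martingale in $\ell$, so $\mathbb Eq=p$.

### 2.2 Resampling Attacks and Removal Metric

**Definition 1 (Resampling attack).** An $N$-query attack receives samples $X_1,\dots,X_N$, independent with law $q$ given $G$, and outputs $Z\in\{X_1,\dots,X_N\}$. A *keyless* attack may use the samples, private randomness and knowledge of $p$. A *keyed* attack may also use $G$. Computation is unrestricted.

Layer inflation with $j$ extra layers is a keyless attack with $N=2^j$.

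**Definition 2 (Residual watermark).** Let $Y\sim p$ be independent of $G$. The residual of an attack is the total variation distance between $(G,Z)$ and $(G,Y)$. Its minimum over keyless attacks is $\operatorname{Res}(p,N)$, and its minimum over keyed attacks is $\operatorname{Res}_{\rm key}(p,N)$.

The residual is the largest value of TPR minus FPR in distinguishing an attacked token from an unwatermarked one. To make it small, the attacker must erase the dependence on the key and preserve the model's distribution.

### 2.3 Preliminaries

The collision probability is $\operatorname{Col}(p)=\sum_xp(x)^2$. The *surprisal* of a token is $S(x)=-\ln p(x)$, and its distribution function is $F(z)=\mathbb P(S(Y)\le z)$.

For $g\sim\mu$, let $w(u)=1+\mathbb E\operatorname{sgn}(u-g)$. Then $0<w<2$ on $\mathcal G$ and $\mathbb Ew(g)=1$. Define the positive constants

$$
\kappa=-\mathbb E\ln w(g),\qquad D=\mathbb E[w(g)\ln w(g)],\qquad J=\kappa+D .
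$$

For Bernoulli(0.5), $w\in\{1/2,3/2\}$, so $\kappa=\frac12\ln\frac43$ and $J=\frac14\ln3$.

A token is **$\xi$-flagged** if $\sum_\ell\ln w(g_\ell(x))>-(\kappa-\xi)m$, and **$\xi$-plain** otherwise. For Bernoulli $g$-values this is a threshold on the token's mean score. By Hoeffding's inequality, a token chosen independently of the key is flagged with probability $e^{-\Omega(\xi^2m)}$.

Throughout, $c,C>0$ denote constants that may change between occurrences. They depend only on $\mu$ and on fixed accuracy parameters such as $\eta$. In particular, they do not depend on the model or the vocabulary.

## 3 Theoretical Analysis

We first determine the residual at one position. We then treat model-free detection of whole texts, and finally top-$K$ sampling. **The proofs are in the appendices.**

### 3.1 Residual Watermark

**Theorem 1 (Residual of the best attack).** *Fix $\eta\in(0,D)$. For all $m\ge C$, every $p$, and every $1\le N\le\exp(m^{3/2})$,*

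$$
1-\operatorname{Col}(p)-\Gamma(\eta m)-e^{-c\sqrt m}
\;\le\;\operatorname{Res}(p,N)\;\le\;
1-\operatorname{Col}(p)-\Gamma(-\eta m)+e^{-c\sqrt m},
$$

*where*

$$
\Gamma(z)=\big[1-F(Dm-z)\big]\cdot F(\ln N-\kappa m+z).
$$

*The same bounds hold for $\operatorname{Res}_{\rm key}$ when the second factor of $\Gamma$ is replaced by $\mathbf 1\{\ln N-\kappa m+z\ge0\}$.*

Up to arbitrarily small linear shifts of the two cutoffs, this says

$$
\operatorname{Res}(p,N)\approx1-\operatorname{Col}(p)-\mathbb P\big(S(Y)>Dm\big)\,\mathbb P\big(S(Y)\le\ln N-\kappa m\big).
$$

The term $1-\operatorname{Col}(p)$ is the strength of the unattacked watermark. The product is what the best attacker removes.

The **distinct-token attack** outputs a uniformly random element of the set $\{X_1,\dots,X_N\}$. It uses neither $p$ nor the key.

**Corollary 1 (Two thresholds).** *Fix $n>0$, put $N=\lfloor e^{nm}\rfloor$, and let $m\to\infty$. All error terms are uniform in $p$.*

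- *(a) If $n<\kappa$, then $\operatorname{Res}$ and $\operatorname{Res}_{\rm key}$ both equal $1-\operatorname{Col}(p)+o(1)$.*
- *(b) If $\kappa<n<J$, then $\operatorname{Res}(p,N)\ge\frac12(1-\operatorname{Col}(p))-o(1)$. The factor $\frac12$ is optimal.*
- *(c) Let $p$ be uniform on $\lfloor e^{dm}\rfloor$ tokens, with $d>D$ fixed. A keyed attack has residual at most $e^{-c\sqrt m}$ if $n>\kappa$. The distinct-token attack does so if $n>d+\kappa$. Such a $d$ exists whenever $n>J$.*

The threshold $J$ also applies to texts. Call a token of a text **borrowed** if the watermarked model returned it to the attacker at the preceding prefix.

**Corollary 2 (Keyless attacks on texts).** *Suppose distinct prefixes have independent keys. Let $N=\lfloor e^{nm}\rfloor$, with $m$ large, and consider texts of length $T$.*

- *(a) Let $n<J$, and suppose $\operatorname{Col}(p)\le1-h$ at every prefix, for a fixed $h>0$. A detector that knows the model and prompt has FPR at most $(1-h/3)^T$ on the model's unwatermarked text. It has TPR at least $1-Qe^{-cm}$ against every adaptive keyless attack that queries at most $Q$ prefixes, at most $N$ times each, and uses only borrowed tokens.*
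- *(b) If $n>J$, there is a model with $\operatorname{Col}(p)=o(1)$ on which the distinct-token attack forces $\mathrm{TPR}\le\mathrm{FPR}+Te^{-c\sqrt m}$ for every detector.*

**Intuitive Explanation.** While no token dominates, each layer raises the log-probability of the eventual winner by about $D$ and lowers that of a typical token by about $\kappa$. If the winner's surprisal is below $Dm$, it absorbs almost all the mass before the last layer. The tournament then *freezes*, and typical alternatives become unreachable. Otherwise a typical token keeps probability about $p(x)e^{-\kappa m}$. A keyless attacker can exploit such tokens only when $Np(x)e^{-\kappa m}\gtrsim1$, because below that level they are hidden among many more flagged tokens that also appear once. These two conditions give the two factors of $\Gamma$.

### 3.2 Model-Free Detection of Whole Texts

Fix a prompt, and draw $N$ watermarked samples at *every* prefix in advance. Any adaptive attacker with at most $N$ queries per prefix sees a subset of these samples. In this subsection, a token is borrowed if it is among the $N$ samples at its prefix. We consider texts whose $T$ positions use distinct seeds. Different texts may share seeds.

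Let $s:\mathcal G^m\to[0,1]$ be any per-token score, with mean $s_0$ under $\mu^m$. Its advantage without an attack is

$$\Delta(p)=\mathbb E\,s(g(X_1))-s_0.$$

For Bernoulli(0.5), the first-layer score has $\Delta(p)=\frac14(1-\operatorname{Col}(p))$, and the mean score has $\Delta(p)=\frac1{4m}\sum_{\ell<m}\mathbb E[1-\operatorname{Col}(p_\ell)]$.

**Theorem 2 (Simultaneous detection).** *Fix $\eta\in(0,\kappa)$. Let $h\in(0,1]$, $m\ge C\ln(2/h)$ and $N\le e^{(\kappa-\eta)m}$. Declare a text watermarked if*

- *its average score is at least $s_0+h/2$, or*
- *at least $h^2T/(16\kappa m)$ of its tokens are $(\eta/2)$-flagged.*

*On text independent of the key, the FPR is at most $2e^{-ch^2T}$. For every language model, with probability at least $1-e^{-h^2T/8}$, the detector catches **every** text $x_1,\dots,x_T$ that satisfies*

$$
\frac1T\sum_{t}\Delta\big(p(\cdot\mid x_{<t})\big)\ge h
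\qquad\text{and}\qquad
\#\{t:x_t\text{ is not borrowed}\}\le\frac{h^2T}{16\ln(150|\mathcal V|/h^2)} .
$$

The exponent $h^2T$ is of the order that Hoeffding's inequality gives without any attack. The constant $\kappa$ cannot be increased. Beyond it, applying the keyed attack of Corollary 1(c) at each position defeats every detector for $T\le e^{o(\sqrt m)}$.

**Intuitive Explanation.** At almost every prefix, all samples that differ from the first are flagged. An attacker who changes many choices triggers the count. An attacker who changes few has too few texts to choose from to lower the average score substantially.

### 3.3 Top-$K$ Sampling

Let $\lambda_K=\ln\ln K/(2\log_2K)$.

**Theorem 3 (Doubly exponential cost).** *Let $\mu$ be Bernoulli(0.5) and fix $\eta\in(0,1)$. Suppose $K\ge C$ and $m\ge C\ln K$.*

- *(a) If $p$ is supported on at most $K$ tokens and $N\le\exp\big(e^{(1-\eta)\lambda_Km}\big)$, then all $N$ samples coincide with probability at least $1-e^{-cm}$.*
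- *(b) If $p$ is uniform on $K$ tokens and $N\ge\exp\big(e^{(1+\eta)\lambda_Km}\big)$, then the distinct-token attack has residual at most $K^{-c}$.*

**Corollary 3.** *Consider a top-$K$ model, with $K$ and $N$ as in Theorem 3(a) and $m\ge C\ln(K/h)$. The conclusions of Theorem 2 hold for the average-score test alone.*

**Intuitive Explanation.** After freezing, a token that loses a layer to the leader is multiplied by at most the total mass of the non-leaders. The luckiest of $K$ tokens avoids such a loss for about $2\log_2K$ layers. Over a slightly longer stretch, every non-leader loses order $\ln K$ times.

## 4 Layer Inflation Attack Revisited

An attack with $j$ extra layers uses $2^j$ queries, so each threshold is a ratio $j/m$.

| $g$-value distribution | Nothing removable below | Complete keyless removal possible above |
|---|---|---|
| Bernoulli(1/2) | $0.208$ | $0.396$ |
| Bernoulli(2/3) | $0.252$ | $0.444$ |
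| Uniform on $k$ levels, $k\to\infty$ | $0.443$ | $0.721$ |

The columns are $\kappa/\ln2$ and $J/\ln2$, rounded. The lower bounds apply to the attack of [2], and the distinct-token attack attains the second threshold. Thus discounting repeated answers, the idea behind layer inflation, is query-optimal to exponential order.

The experiment in [2] has $j/m=10/30$, which lies between the two thresholds. Our asymptotic results neither confirm nor contradict measurements at that depth.

## 5 Discussions, Limitations and Future Work

**Optimal $g$-value Distribution.** Generate $g$ by applying the quantile function of $\mu$ to a uniform variable $U$. Then $w(g)=\mathbb E[2U\mid g]$. Jensen's inequality for $-\ln z$ and $(z-1)\ln z$ gives $\kappa<1-\ln2$ and $J<1/2$. Uniform distributions on many levels approach both bounds. The optimality of Bernoulli(0.5) in [2] concerns a different objective, the mean score without an attack.

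**Finite-Depth Collapse.** The trend analysis in [2] uses a layer at which the collision probability reaches one. Since $p_\ell(x)\ge p_{\ell-1}(x)^2$, no such layer exists unless $p$ is deterministic. A resampling attack exploits the mass that remains, and Theorem 3 measures it.

**Limitations and Future Work.**

1. *Constants.* We have not optimized them, and we certify no numerical security level at $m=30$. Continuous $g$-values are not covered.
2. *Attack model.* We do not cover paraphrasing, access to log-probabilities, changes of prompt within a text, or prompts that disable the watermark through repeated contexts.
3. *Model knowledge.* Between the two thresholds, our detector needs the model and the prompt. The best model-free guarantee against keyless, distribution-preserving attacks in that range is open.

## 6 Related Work

**Analyses of SynthID-Text.** Dathathri et al. [1] derive the layer update and show that the expected collision probability increases with depth. He et al. [3] use the martingale property to show that $q$ converges to a point mass. Chen et al. [4] study the entropy consumed by successive layers. The closest work is [2], which introduced the attack and the question. None of these results gives a query threshold for removal.

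**Removal attacks.** Repeated queries can remove undetectable watermarks [5] and watermarks that rotate among several keys [6]. Both attacks rely on fresh watermark randomness across queries, whereas our key is fixed at each prefix. The impossibility theorem of Zhang et al. [7] gives the attacker quality and perturbation oracles.

**Provable robustness.** The guarantees in [8, 9] bound the effect of editing one response. A resampling attacker can instead explore exponentially many responses.

**Techniques.** The freezing transition resembles that of Derrida's random energy model [10]. Fractional moments and cumulative overlaps are standard tools for directed polymers [11]. For two tokens, (1) is a lazy version of Arıkan's erasure-channel polarization process, where square-root potentials and doubly exponential decay are known [12, 13]. The exponent $\kappa$ agrees with the sample-size principle for importance sampling [14]. Lemma 3 is a standard form of Shearer's inequality [15].

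## 7 Conclusion

We have determined, to exponential order, the cost of removing SynthID-Text by resampling its own outputs. With fair-coin $g$-values, complete removal first becomes possible at $(4/3)^{m/2}$ queries with the key and at $3^{m/4}$ without it. Under top-$K$ sampling the cost is doubly exponential in the depth. These results turn self-robustness into a quantitative guarantee that improves as layers are added.

## Appendix A. Working Hypothesis

As in [1, 2], we idealize the hash function. Each prefix determines a seed, which we identify with its context window. Distinct seeds give independent keys. Given the keys, different queries use independent sampling randomness. Only Corollary 2 and the sharpness remark after Theorem 2 assume that all distinct prefixes have distinct seeds.

## Appendix B. Prerequisites

When analyzing one position we discard tokens with $p(x)=0$. Let $\mathcal F_\ell$ be generated by the first $\ell$ layers, and write $X=X_1$. Then $\mathbb P(X=x\mid\mathcal F_\ell)=p_\ell(x)$. Put

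$$
A_\ell(x)=\varphi_\ell(g_\ell(x)),\qquad M_\ell=\max_xp_\ell(x),\qquad \Omega_k=\sum_{0\le j<k}M_j^2,\qquad w_0=\min_{\mathcal G} w .
$$

With $z=p_{\ell-1}(x)$, equation (1) gives

$$
z\le A_\ell(x)\le2-z,\qquad
\mathbb E[A_\ell(x)\mid\mathcal F_{\ell-1},g_\ell(x)]=z+(1-z)\,w(g_\ell(x)).\tag{2}
$$

We use Ville's inequality: a nonnegative supermartingale ever exceeds $e^z$ times its initial value with probability at most $e^{-z}$. We always take $m$ sufficiently large.

**Lemma 1 (Three supermartingales).** *Let $f(z)=z\sqrt{1-z}$, $\Psi_k=\sum_xf(p_k(x))$, $c_0=\operatorname{Var}(w(g))/46$ and $\psi(\alpha)=\mathbb Ew(g)^\alpha$. The following are supermartingales in $k$:*

- *(a) $f(p_k(x))\exp\big(2c_0\sum_{j<k}p_j(x)\big)$;*
- *(b) $\Psi_k\,e^{c_0\Omega_k}$;*
- *(c) $p_k(x)^\alpha\,\psi(\alpha)^{-k}\exp\big(-C_0\sum_{j<k}\sqrt{M_j}\big)$, for every $\alpha\in[\frac12,2]$ and some $C_0=C_0(\mu)$.*

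*Moreover, $\sqrt{1-M_k}\le\Psi_k\le1$.*

*Proof.* Condition on $\mathcal F_{\ell-1}$. Write $z=p_{\ell-1}(x)$, $z'=p_\ell(x)$ and $M=M_{\ell-1}$. The case $z=1$ is trivial.

(a) By (2), $\operatorname{Var}z'\ge z^2(1-z)^2\operatorname{Var}w(g)$ and $1-z'\le2(1-z)$. Also
$$f''(y)=-\frac{4-3y}{4(1-y)^{3/2}}\le-\frac1{4(1-y)^{3/2}}.$$
Since $\mathbb Ez'=z$ and $8\cdot2^{3/2}<23$, Taylor's theorem gives $\mathbb Ef(z')\le f(z)(1-2c_0z)$.

(b) Sum the last inequality over $x$. The expected decrease of $\Psi$ is at least $2c_0M^2\sqrt{1-M}$. Since $\Psi_{\ell-1}\le f(M)+1-M\le2\sqrt{1-M}$, this decrease is at least $c_0M^2\Psi_{\ell-1}$.

(c) Given $g_\ell(x)=u$, the variable $A_\ell(x)-w(u)$ has mean $z(1-w(u))$ and variance at most $\sum_{y\ne x}p_{\ell-1}(y)^2$. Its second moment is therefore at most $M$. For $A\in[0,2]$ and $w\in[w_0,2]$ we have $|A^\alpha-w^\alpha|\le C|A-w|$. Hence $\mathbb EA_\ell(x)^\alpha\le\psi(\alpha)+C\sqrt M\le\psi(\alpha)e^{C_0\sqrt M}$.

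The bounds on $\Psi_k$ follow from its definition. ∎

Call layer $\ell$ **$\zeta$-rough** if $\varphi_\ell(u)/w(u)\notin[e^{-\zeta},e^\zeta]$ for some $u\in\mathcal G$. Let $R_\zeta$ count the rough layers.

**Lemma 2 (Rough layers).** *For each $\zeta>0$ there is $C_\zeta$ such that $\mathbb P(R_\zeta>C_\zeta\Omega_m+z)\le e^{-z}$ for all $z>0$.*

*Proof.* Given $\mathcal F_{\ell-1}$, the variable $\varphi_\ell(u)$ has mean $w(u)$. It is a sum of independent terms whose squared ranges add up to at most $4M_{\ell-1}$. By Hoeffding's inequality, the layer is rough with probability at most $2|\mathcal G|e^{-c/M_{\ell-1}}\le\frac12C_\zeta M_{\ell-1}^2$. Since $e-1<2$, successive conditioning gives $\mathbb Ee^{R_\zeta-C_\zeta\Omega_m}\le1$. Apply Markov's inequality. ∎

**Lemma 3 (Random coordinates).** *Let $P$ be a product measure on finitely many finite sets, and let $P'\ll P$. If a random set $\mathcal U$ contains each coordinate with probability at most $\delta$, then the marginals on $\mathcal U$ satisfy $\mathbb E_{\mathcal U}\mathrm{KL}(P'_{\mathcal U}\|P_{\mathcal U})\le\delta\,\mathrm{KL}(P'\|P)$.*

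*Proof.* Order the coordinates and apply the chain rule. By convexity, the term for $x\in\mathcal U$ can only increase when we condition on all earlier coordinates instead of only those in $\mathcal U$. Average over $\mathcal U$. ∎

## Appendix C. Proofs for the Residual Watermark

Fix $\eta\in(0,D)$. A token is **heavy** if $S(x)\le(D-\eta)m$, and **light** if $S(x)>(D+\eta)m$. For a small constant $\theta>0$, the key is **fluid** if $\Omega_m\le\theta m$, and **frozen** otherwise. Put $k_0=m-\lfloor\theta m/2\rfloor$, and let $L$ be the first maximizer of $p_{k_0}$.

### C.1 The Two Phases

**Lemma 4.** *For every sufficiently small fixed $\theta$, the following hold outside an event of probability $e^{-cm}$.*

- *(i) If the key is fluid, then $X$ is not heavy, and every light token has $p_k(x)\le e^{-cm}$ for all $k\le m$.*
- *(ii) If the key is frozen, then $X=L$, this token is not light, and $1-p_k(L)\le e^{-cm}$ for $k_0\le k\le m$.*

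*Proof.* Since $\psi(1)=1$ and $\psi'(1)=D$, we can fix $\varepsilon\in(0,\frac12]$ with $\ln\psi(1\pm\varepsilon)\le\pm\varepsilon D+\varepsilon\eta/4$. Take $\theta$ with $C_0\theta^{1/4}\le\varepsilon\eta/4$. By Hölder's inequality,

$$
\Omega_k\le\theta m\quad\Longrightarrow\quad C_0\sum_{j<k}\sqrt{M_j}\le C_0m^{3/4}\Omega_k^{1/4}\le\varepsilon\eta m/4 .
$$

Use $q(x)\le q(x)^{1-\varepsilon}$ and Lemma 1(c) to get

$$
\mathbb P(\text{fluid},\ X\text{ heavy})\le\psi(1-\varepsilon)^me^{\varepsilon\eta m/4}\sum_{x\text{ heavy}}p(x)^{1-\varepsilon}\le e^{-\varepsilon\eta m/2}.
$$

Next, sum the supermartingales of Lemma 1(c) with $\alpha=1+\varepsilon$ over the light tokens. The initial value is at most $e^{-\varepsilon(D+\eta)m}$. Apply Ville's inequality with $z=\varepsilon\eta m/4$. Outside probability $e^{-cm}$,

$$
p_k(x)^{1+\varepsilon}\le e^{-\varepsilon\eta m/4}\quad\text{for every light }x\text{ and every }k\le m\text{ with }\Omega_k\le\theta m.\tag{3}
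$$

This proves (i).

For (ii), Lemma 1(b) and Ville's inequality show that, outside probability $e^{-c_0\theta m/4}$,

$$
1-M_k\le e^{-c_0\theta m/2}\quad\text{whenever }\Omega_k\ge\theta m/2 .
$$

On a frozen key, let $\tau$ be the first $k$ with $\Omega_k\ge\theta m/2$. The increments of $\Omega$ are at most one, so $\tau\le k_0$ and $\Omega_\tau\le\theta m$. From time $\tau$ onward, $M_k>3/4$. A mass at most doubles in one layer, so the maximizer never changes and equals $L$. By (3) at time $\tau$, it is not light. Finally, $\mathbb P(X\ne L\mid G)=1-q(L)\le e^{-cm}$. ∎

### C.2 The Fate of a Fixed Token

**Lemma 5.** *Let $\gamma_0=e^{-(\kappa+\eta/2)m}$. There is $c_*>0$ such that, for every token $y$,*

- *(i) $\mathbb P\big(\text{frozen},\ y\ne L,\ q(y)>e^{-c_*m^2}p(y)\big)\le e^{-cm}$;*
- *(ii) $\mathbb P\big(X\text{ light},\ q(y)<\gamma_0\,p(y)\big)\le e^{-c\sqrt m}$.*

*Proof.* (i) Given $\mathcal F_{k_0}$ with $L\ne y$, the events $g_\ell(y)<g_\ell(L)$ for $\ell>k_0$ are independent and have a fixed positive probability. Outside probability $e^{-cm}$, at least $cm$ of them occur. At each such layer, Lemma 4(ii) gives $A_\ell(y)\le2(1-p_{\ell-1}(L))\le2e^{-cm}$. All other multipliers are at most $2$.

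(ii) By Lemma 4, we may assume that $p_k(X)\le e^{-cm}$ for all $k$. We bound the number of rough layers and then the loss in each.

Tokens with $q(x)\le\frac12$ have total mass at most $\sqrt2\,\Psi_m$. Lemma 1(b) therefore gives
$$\mathbb P(q(X)\le\tfrac12,\ \Omega_m>z)\le\sqrt2\,e^{-c_0z}.$$
Put $\zeta=\eta/8$ and $z=\zeta\sqrt m/(C_\zeta+1)$. By Lemma 2, after discarding probability $e^{-c\sqrt m}$ we have $R_\zeta\le\zeta\sqrt m$.

Let $\beta_\ell$ be the $p_{\ell-1}$-mass of the tokens with $g_\ell(x)=\min\mathcal G$. By (1), $A_\ell(y)\ge\beta_\ell$. Put $\delta=2e^{-\sqrt m}$ and $\mu_0=\mu(\min\mathcal G)$. Let $\mathcal T_\ell=\{x:p_{\ell-1}(x)\le\delta^2\}$, with mass $b=p_{\ell-1}(\mathcal T_\ell)$. Since $\mathbb P(X\in\mathcal T_\ell\mid\mathcal F_\ell)\le2b$,

$$
\mathbb P(X\in\mathcal T_\ell,\ \beta_\ell<\delta\mid\mathcal F_{\ell-1})\le2b\,\mathbb P(\beta_\ell<\delta\mid\mathcal F_{\ell-1}).
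$$

If $b\le2\delta/\mu_0$, the right side is at most $4\delta/\mu_0$. Otherwise, the contribution of $\mathcal T_\ell$ to $\beta_\ell$ has mean $\mu_0b>2\delta$ and variance at most $\delta^2b$. Chebyshev's inequality then bounds the right side by $8\delta^2/\mu_0^2$. Our token $X$ lies in every $\mathcal T_\ell$. After discarding probability $Cm\delta$, we thus have $A_\ell(y)\ge\delta$ for all $\ell$.

Consequently $\ln A_\ell(y)-\ln w(g_\ell(y))$ is at least $-\sqrt m$ on rough layers, and at least $-\zeta$ on the others. Hoeffding's inequality gives $\sum_\ell\ln w(g_\ell(y))\ge-(\kappa+\zeta)m$ outside probability $e^{-cm}$. Adding these bounds yields $\ln(q(y)/p(y))\ge-(\kappa+3\zeta)m\ge\ln\gamma_0$. ∎

### C.3 A Keyless Attacker Cannot Find Rare Plain Tokens

Call $x$ **rare** if $Np(x)<e^{(\kappa-\eta)m}$. Fix $\xi=\min\{\eta/7,\ J/4,\ J^2/64\}$ and put

$$
\gamma=e^{-(\kappa-2\xi)m},\qquad\gamma_1=e^{-(\kappa-3\xi)m},\qquad\gamma_2=e^{-(\kappa-5\xi)m}.
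$$

For a small constant $\zeta$, call the key **regular** if $R_\zeta\le\zeta m$.

**Lemma 6.** *Let $\zeta$ be sufficiently small. On a regular key, every $\xi$-plain token has $q(x)\le\gamma p(x)$. If $N\le\exp(m^{3/2})$, every keyless attack satisfies*

$$
\mathbb P(\text{the key is regular, and }Z\text{ is rare and }\xi\text{-plain})\le e^{-cm}.
$$

Many rare plain tokens may occur in the sample, and all counts are coupled through the functions $\varphi_\ell$. We must show that this coupling does not reveal which tokens are plain.

*Proof.* **Step 1: Rounding.** Round each $\varphi_\ell(u)$ up to a multiple $r_\ell(u)$ of $1/(N8^m)$. Put $W_r(v)=\prod_\ell r_\ell(v_\ell)$ for $v\in\mathcal G^m$. The entries of $r$ lie in $[0,2]$, so

$$
0\le W_r(g(x))-q(x)/p(x)\le m4^{-m}/N .\tag{4}
$$

There are at most $\exp(Cm^{5/2})$ possible arrays $r$. Let $E_r$ be the event that rounding gives $r$. Call $r$ *admissible* if some regular key gives it.

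For an admissible $r$, we have $|\ln(r_\ell/w)|\le2\zeta$ outside a set of at most $\zeta m$ exceptional layers. Thus, for small $\zeta$,

$$
W_r(v)\le\gamma\quad\text{for every }\xi\text{-plain vector }v.\tag{5}
$$

Together with (4), this proves the first assertion. We also claim that

$$
\mu^m\{v:\gamma_1\le W_r(v)\le\gamma_2\}\ge e^{-\xi m/2}.\tag{6}
$$

Let $b=4\xi/J\le1$ and $\nu=(1-b+bw)\mu$. Under $\nu$, the mean of $\ln w$ is $-\kappa+4\xi$. On the $m'$ non-exceptional layers, let $H$ be the event that $\sum\ln w(v_\ell)$ is within $\xi m/2$ of $(-\kappa+4\xi)m'$. Then $\nu^{m'}(H)\ge\frac12$. By Cauchy–Schwarz,
$$\mu^{m'}(H)\ge\tfrac14(1+b^2)^{-m}\ge\tfrac14e^{-\xi m/4}.$$
On the exceptional layers, require $v_\ell=\max\mathcal G$, which makes $r_\ell(v_\ell)\in[1,2]$. This has probability at least $e^{-C\zeta m}$. Together these conditions put $\ln W_r(v)$ within $(\xi/2+C\zeta)m$ of $(-\kappa+4\xi)m$. For small $\zeta$, (6) follows.

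**Step 2: Poisson counts.** Put $a_x=mNp(x)$. Give the attacker counts that, given $G$, are independent Poisson variables with means $a_xW_r(g(x))$. By (4), these are within total variation $m^24^{-m}$ of the counts of $\operatorname{Poisson}(mN)$ samples from $q$. From the latter, the attacker can extract $N$ independent samples outside probability $e^{-cm}$. It therefore suffices to treat a randomized function $Z$ of the new counts. Say that it *succeeds* if $Z$ is rare, is $\xi$-plain, and has positive count.

Fix an admissible $r$. Let $P_r$ be the experiment in which $G$ has its product law and the counts use this fixed $r$, whether or not $E_r$ occurs. The actual experiment conditioned on $E_r$ is $P'=P_r(\cdot\mid E_r)$.

For a rare token, $a_x\gamma_2\le me^{-2\xi m}\le\delta$, where $\delta=e^{-\xi m}$. Generate its count as $B_x+B'_x$. Writing $W=W_r(g(x))$, take

$$
B_x\sim\operatorname{Poisson}\big(a_x(W-\gamma_2)_+\big),\quad
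U_x\sim\operatorname{Poisson}(a_x\gamma_2),\quad
B'_x\sim\operatorname{Bin}\big(U_x,\min\{W/\gamma_2,1\}\big),
$$

with $U$ independent of $(G,B)$. For the other tokens, let $B_x$ be the whole count and put $U_x=B'_x=0$. The set $\mathcal U=\{x:U_x>0\}$ contains each token with probability at most $\delta$. By (5), success requires $B_Z=0$ and $Z\in\mathcal U$. Hence success is a randomized function of $(B,U,(g(x))_{x\in\mathcal U})$.

**Step 3: Removing the conditioning.** Let $\widetilde P$ be obtained from $P_r$ by replacing the marginal of $B$ with its marginal under $P'$, and keeping the conditional law given $B$. Under $P_r$, the vectors $g(x)$ are independent given $B$. Under all three measures, $U$ has the same law and is independent of $(G,B)$.

The chain rule gives
$$\mathbb E_{B\sim P'}\,\mathrm{KL}\big(P'(G\mid B)\,\|\,P_r(G\mid B)\big)\le\mathrm{KL}(P'\|P_r)=\ln\frac1{\mathbb P(E_r)}.$$
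By Lemma 3, the divergence between the laws of $(B,U,(g(x))_{x\in\mathcal U})$ under $P'$ and $\widetilde P$ is at most $\delta\ln(1/\mathbb P(E_r))$. Pinsker's inequality yields

$$
P'(\text{success})\le\widetilde P(\text{success})+\sqrt{\delta\ln(1/\mathbb P(E_r))}.\tag{7}
$$

**Step 4: The posterior.** Under $\widetilde P$, condition on all of $B$ and $B'$, but not on $U$. Consider a rare token with $B_x=0$ and $B'_x=i\ge1$. The posterior density of $g(x)$ relative to $\mu^m$ is proportional to
$$e^{-a_xW_r(v)}\min\{W_r(v),\gamma_2\}^i .$$
By (5) and (6), the token is plain with posterior probability at most

$$
\frac{\gamma^i}{e^{-\delta}\,\gamma_1^i\,e^{-\xi m/2}}\le e^{1-\xi m/2}.
$$

Since $Z$ depends only on the counts and independent randomness, this also bounds $\widetilde P(\text{success})$.

Finally, average (7) over the admissible $r$ with weights $\mathbb P(E_r)$. The entropy of the rounded array is at most $Cm^{5/2}$. By Jensen's inequality, the square-root terms contribute at most $\sqrt{C\delta m^{5/2}}\le e^{-cm}$. ∎

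### C.4 Proof of Theorem 1

Choose $\xi$ and $\zeta$ as in Lemma 6. Then choose $\theta$ small enough for Lemma 4, with $(C_\zeta+1)\theta\le\zeta$. By Lemma 2, a fluid key is regular outside probability $e^{-\theta m}$. Let $Y\sim p$ be independent of the key and the samples.

**Step 1: Lower bounds.** Define a key-dependent set of tokens $\mathcal I=\mathcal I_1\cup\mathcal I_2$. Here
$$\mathcal I_1=\{x:q(x)\le e^{-c_*m^2}p(x)\}.$$
The set $\mathcal I_2$ consists of the rare $\xi$-plain tokens if the key is regular, and is empty otherwise.

Any attack has $\mathbb P(Z\in\mathcal I_1)\le Ne^{-c_*m^2}$. With Lemma 6, every keyless attack satisfies

$$\mathbb P(Z\in\mathcal I)\le e^{-cm}.\tag{8}$$

Now suppose $Y\notin\mathcal I$, and discard events of total probability $e^{-cm}$. If the key is frozen, Lemmas 4(ii) and 5(i) give $Y=X$, which has probability $\operatorname{Col}(p)$. If the key is fluid, then it is regular and $Y$ is plain, so $Y$ is not rare. In this case $X$ is also not heavy. Since $X$ and $Y$ are independent with law $p$, these two conditions have joint probability $\Gamma(\eta m)$. Therefore

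$$\mathbb P(Y\in\mathcal I)\ge1-\operatorname{Col}(p)-\Gamma(\eta m)-e^{-cm}.\tag{9}$$

Subtracting (8) from (9) proves the keyless lower bound.

For keyed attacks with $\ln N<(\kappa-\eta)m$, every token is rare. The first assertion of Lemma 6 gives $\mathbb P(Z\in\mathcal I_2)\le N\gamma\le e^{-cm}$, so the same argument applies. For larger $N$, use $\mathcal I_1$ alone. The fluid case then contributes at most $\mathbb P(X\text{ not heavy})$, as required.

**Step 2: Keyless upper bound.** The attacker draws $Y$ and outputs it if it occurs among the samples. Otherwise it outputs a uniformly random distinct sampled token. By coupling, the residual is at most the probability that $Y$ does not occur.

The token $Y$ occurs if $Y=X$. Consider also the event
$$\{X\text{ is light},\ S(Y)\le\ln N-(\kappa+\eta)m\},$$
which has probability $\Gamma(-\eta m)$. Its intersection with $\{Y=X\}$ has probability at most $e^{-Dm}$. On this event, Lemma 5(ii) gives $Nq(Y)\ge e^{\eta m/2}$ outside probability $e^{-c\sqrt m}$. The probability that this inequality holds and $Y$ does not occur is at most $\exp(-e^{\eta m/2})$. The upper bound follows.

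**Step 3: Keyed upper bound.** For any attack, one minus the residual equals $\mathbb E\sum_x\min\{p(x),\mathbb P(Z=x\mid G)\}$. If $\ln N<(\kappa+\eta)m$, output $X$. Since $\min\{p(x),q(x)\}\ge p(x)q(x)$, the residual is at most $1-\operatorname{Col}(p)$.

Otherwise use rejection sampling. Accept a sample $x$ with probability $\min\{1,\gamma_0p(x)/q(x)\}$. Output the first accepted sample, or $X$ if there is none. Each trial accepts with probability at most $\gamma_0$, so

$$
\mathbb P(Z=x\mid G)\ge\min\{q(x),\gamma_0p(x)\}\sum_{i=0}^{N-1}(1-\gamma_0)^i .
$$

Thus one minus the residual is at least $(1-e^{-N\gamma_0})\,\mathbb P(q(Y)\ge\gamma_0p(Y))$, where $N\gamma_0\ge e^{\eta m/2}$. On $\{Y=X\}$, the inequality $q(Y)\ge\gamma_0p(Y)$ fails with probability at most $\mathbb P(q(X)<\gamma_0p(X))\le\gamma_0$. On $\{X\text{ light}\}$, it fails with probability at most $e^{-c\sqrt m}$, by Lemma 5(ii). The union of these events has probability at least $\operatorname{Col}(p)+\mathbb P(X\text{ light})-e^{-Dm}$. ∎

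### C.5 Proofs of Corollaries 1 and 2

**Corollary 1.** For (a), take $\eta<\kappa-n$. Both versions of $\Gamma(\pm\eta m)$ vanish.

For any $n<J$, take $\eta$ with $n-\kappa+\eta\le D-\eta$, and let $a$ be the mass of the heavy tokens. Then $\operatorname{Col}(p)\le a^2+e^{-(D-\eta)m}$, and

$$
\Gamma(\eta m)\le a(1-a)\le\tfrac12(1-a^2)\le\tfrac12(1-\operatorname{Col}(p))+o(1).\tag{10}
$$

This proves the bound in (b). For optimality, give one token a fixed mass $a\in(0,1)$ and spread the rest uniformly over $\lceil e^{(J+1)m}\rceil$ tokens. By Theorem 1, the residual tends to $1-a^2-a(1-a)=1-a$. Its ratio to $1-\operatorname{Col}(p)$ tends to $1/(1+a)$. Now let $a\to1$.

For (c), a small $\eta$ gives $\Gamma(-\eta m)=1$. When $p$ is uniform, the attack in Step 2 is exactly the distinct-token attack. ∎

**Corollary 2.** For (a), declare the text watermarked if no token belongs to the set $\mathcal I$ of its prefix. By (9) and (10), each unwatermarked token belongs to that set with conditional probability at least $h/3$. This bounds the FPR.

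Consider the $j$th distinct prefix that the attacker queries. Its key is independent of the earlier history, and all answers at other prefixes can be simulated without this key. Let $Z_j$ be the token that follows this prefix in the final text, or the first sample there if the prefix is unused. Conditional on the earlier history, $Z_j$ is the output of a keyless attack. Apply (8) and take a union bound over $j\le Q$.

For (b), use a distribution from Corollary 1(c), with $D<d<n-\kappa$, at every prefix. Apply the coupling of Step 2 at each position. The attacked and unwatermarked texts differ with probability at most $Te^{-c\sqrt m}$. ∎

## Appendix D. Proofs for Model-Free Detection

**Lemma 7.** *If $N\le e^{(\kappa-\eta)m}$, the expected number of distinct sampled tokens that differ from $X_1$ and are $(\eta/2)$-plain is at most $e^{-cm}$.*

*Proof.* Put $\theta=\eta w_0/8$. Call $x$ *persistent* if $p_j(x)\ge\theta$ for at least $\theta m$ indices $j<m$. Let $\tau$ be the $\lceil\theta m\rceil$th such index, or $m$ if there is none. For $z\ge\theta$ we have $1-z\le f(z)/\theta$. Optional stopping in Lemma 1(a) gives

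$$
\mathbb P(x\text{ persistent},\ X\ne x)=\mathbb E\big[(1-p_\tau(x))\mathbf 1\{\tau<m\}\big]\le\theta^{-1}p(x)\,e^{-2c_0\theta(\theta m-1)}.
$$

Summing over $x$ bounds the contribution of persistent tokens.

If $x$ is not persistent, then $\sum_{j<m}p_j(x)\le2\theta m$. By (2),

$$
p_k(x)\Big/\prod_{\ell\le k}\big[p_{\ell-1}(x)+(1-p_{\ell-1}(x))\,w(g_\ell(x))\big]
$$

is a martingale with mean $p(x)$. Since $z+(1-z)w\le we^{z/w_0}$, the denominator at $k=m$ is at most $e^{-(\kappa-3\eta/4)m}$ when $x$ is plain and not persistent. The expected number of samples equal to such tokens is therefore at most $Ne^{-(\kappa-3\eta/4)m}\le e^{-\eta m/4}$. ∎

**Proof of Theorem 2.**

*False positives.* For text independent of the key, the $T$ vectors of $g$-values are independent with law $\mu^m$. The score test fires with probability at most $e^{-h^2T/2}$. Each token is flagged with probability $\rho\le e^{-c'm}$ for some $c'>0$. Put $k=h^2T/(16\kappa m)$. The condition on $m$ ensures $eT\rho/k\le e^{-c'm/2}$. By Chernoff's bound, the count test fires with probability at most $(eT\rho/k)^k\le e^{-ch^2T}$.

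*Detection.* Put $\varepsilon=h^2/150$. The condition on $m$ ensures that $\ln(N/\varepsilon)\le\kappa m$ and that the bound in Lemma 7 is at most $\varepsilon$. At a prefix with next-token distribution $p$, give token $y$ the weight

$$
\omega(y)=e^{h[s_0+\Delta(p)-s(g(y))]}\times
\begin{cases}
1&\text{if }y\text{ is borrowed and plain},\\
\varepsilon/N&\text{if }y\text{ is borrowed and flagged},\\
\varepsilon/|\mathcal V|&\text{if }y\text{ is not borrowed}.
\end{cases}
$$

Hoeffding's lemma gives $\mathbb E\omega(X_1)\le e^{h^2/8}$. The exponential factor is at most $e$. By Lemma 7, the remaining tokens contribute at most $3e\varepsilon\le h^2/16$ in expectation. Hence $\sum_y\mathbb E\omega(y)\le e^{3h^2/16}$ at every prefix.

The weight of a text is the product of its token weights. These factors are independent when its seeds are distinct. Summing one position at a time, the expected total weight of all such texts is at most $e^{3h^2T/16}$.

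Suppose a text satisfies the conditions of the theorem and escapes detection. Its exponential factors multiply to at least $e^{h^2T/2}$. Its flagged tokens and its unborrowed tokens each contribute a factor of at least $e^{-h^2T/16}$. Its weight is thus at least $e^{6h^2T/16}$. By Markov's inequality, such a text exists with probability at most $e^{-3h^2T/16}$. ∎

## Appendix E. Proofs for Top-$K$ Sampling

For Bernoulli $g$-values, $A_\ell(x)=1+g_\ell(x)-\pi_\ell$, where $\pi_\ell=\sum_yp_{\ell-1}(y)g_\ell(y)$. We choose $\zeta$ small in terms of $\eta$, and then take $K$ and $m/\ln K$ sufficiently large.

### E.1 Proof of Theorem 3(a)

**Step 1: Early freezing.** Apply Lemma 4 to the first $m_1=\lfloor\zeta m\rfloor$ layers, with accuracy parameter $D/2$. Tokens that are not heavy have total mass at most $Ke^{-Dm_1/2}$. So, outside probability $e^{-cm}$, the maximizer $L$ of $p_{m_1}$ has $1-p_{m_1}(L)\le e^{-2c_1m}$, for some $c_1=c_1(\zeta)>0$.

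For $\ell\ge m_1$, the remaining mass $z_\ell=1-p_\ell(L)$ is a nonnegative martingale. We may assume $z_{m_1}>0$. By Ville's inequality, outside a further probability $e^{-c_1m}$, the quantity $u_\ell=-\ln z_\ell$ stays at least $c_1m$.

**Step 2: Good blocks.** Let $H_2$ be binary entropy. Choose $\zeta'\in(0,\frac12)$ with $(1+\zeta)(1-H_2(\zeta'))\ge1+\zeta/2$. Put

$$
j=\lceil(1+\zeta)\log_2K\rceil,\qquad b=\lceil j/(\tfrac12-\zeta)\rceil,\qquad k=\lceil\zeta'j\rceil .
$$

Split the remaining layers into $n=\lfloor(m-m_1)/b\rfloor$ blocks of length $b$ and a remainder. Token $x$ *loses* layer $\ell$ if $g_\ell(x)=0$ and $g_\ell(L)=1$. A block is *good* if every $x\ne L$ loses at least $k$ of its layers.

The leader has at least $j$ ones in a block outside probability $e^{-2\zeta^2b}$. Given $j$ such layers, a fixed token has fewer than $k$ zeros among them with probability at most $2^{-(1-H_2(\zeta'))j}\le K^{-1-\zeta/2}$. Thus a block is bad with probability at most $K^{-c}$. The blocks are independent given $\mathcal F_{m_1}$. More than $\zeta n$ are bad with probability at most $2^nK^{-c\zeta n}\le e^{-c'm}$.

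**Step 3: Growth.** Consider a block that starts with remaining mass $z=e^{-u}$, where $u\ge c_1m\ge2b$. Within the block the remaining mass is at most $2^bz$. A loss multiplies a token by $1-\pi_\ell\le2^bz$, and every other layer multiplies it by at most $2$. A good block therefore ends with remaining mass at most $(2^bz)^{k+1}$, which multiplies $u$ by at least $k/2$. A bad block, or the remainder, multiplies $u$ by at least $1/2$. Hence

$$
\ln u_m\ge\ln(c_1m)+(1-\zeta)n\ln k-(n+1)\ln2\ge\ln(c_1m)+(1-\eta)\lambda_Km .
$$

The last step uses $b=(2+O(\zeta))\log_2K$, $n\ge(1-2\zeta)m/b$ and $\ln k=(1-o(1))\ln\ln K$. For the stated $N$, this gives $Nz_m\le e^{1-c_1m}$. A union bound shows that all samples equal $L$ outside probability $e^{-cm}$. ∎

### E.2 Proof of Theorem 3(b)

Now put $u_\ell=\max_x\ln(1/p_\ell(x))$. Then $u_0=\ln K$ and $u_\ell\ge\ln K$. By (2), $u_\ell\le2u_{\ell-1}$. Use $n=\lceil m/b\rceil$ blocks of length

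$$
b=\left\lfloor\frac{(1-\zeta)\log_2K}{(1+\zeta)(\frac12+\zeta)}\right\rfloor,
$$

completing the last one with auxiliary layers.

Call a layer *dangerous* if $\pi_\ell>\frac12$. By the symmetry $g\mapsto1-g$, this has conditional probability at most $\frac12$. At the start of each block, all $K$ tokens are *survivors*. After each dangerous layer, remove the survivors with $g_\ell=0$. A block is *good* if:

- at most $(\frac12+\zeta)b$ of its layers are dangerous; and
- at each layer that starts with at least $K^\zeta$ survivors, the fraction of them with $g_\ell=1$ lies in $[2^{-1-\zeta},\frac34]$.

By the Azuma–Hoeffding inequality, a block is bad with probability at most $e^{-2\zeta^2b}+2be^{-cK^\zeta}\le K^{-c}$.

In a good block, induction shows that there are always at least $K2^{-(1+\zeta)(1/2+\zeta)b}\ge K^\zeta$ survivors. Let $u$ be the value of $u_\ell$ at the start of the block. A survivor has received only multipliers of at least $\frac12$, so its mass is at least $2^{-b}e^{-u}\ge e^{-3u}$. At each layer some survivor has $g_\ell=0$. Hence every token has $A_\ell(x)\ge1-\pi_\ell\ge e^{-3u}$.

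It follows that $u_\ell\le(1+3b)u$ throughout a good block. Throughout a bad block, $u_\ell\le2^bu$. By Markov's inequality, at most $n/b$ blocks are bad outside probability $bK^{-c}$. In that case

$$
\ln u_m\le\ln\ln K+n\ln(1+3b)+n\le(1+\eta/2)\lambda_Km .
$$

Put $u^*=e^{(1+\eta/2)\lambda_Km}\ge\ln K$. The hypothesis gives $N\ge e^{2u^*}$, so $Nq(x)\ge K$ for every $x$. All $K$ tokens then occur among the samples outside probability $Ke^{-K}$. Step 2 of Appendix C.4 bounds the residual by $K^{-c}$. ∎

### E.3 Proof of Corollary 3

By Theorem 3(a), the expected number of distinct sampled tokens other than $X_1$ is at most $Ke^{-cm}\le h^2/150$. Repeat the proof of Theorem 2 with this bound in place of Lemma 7, giving every borrowed token the factor $1$. The count test is no longer needed. ∎
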